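# Failures suffice for scenario optimization, and complexity sets how many are needed

Claude

*Autonomous unpublished manuscript*

***Abstract*—A scenario program of complexity $s$ calls for about $s/\epsilon$ scenarios to reach risk $\epsilon$, although only $s$ of them shape the solution. We consider experiments that disclose a scenario only when the design under test fails, and ask how many failures must be incurred. We give a scheme that requires solvable sampled programs, but no feasibility margin, no non-degeneracy and no knowledge of $s$. It attains risk $\epsilon$ with prescribed confidence, at a cost no higher than the robust optimum, and runs $O(s)$ times as many experiments as the standard approach. We also prove a lower bound for all schemes. Let $\lambda=\ln(1/\epsilon)$ and fix the confidence. The logarithm of the optimal worst-case expected number of failures is asymptotic to $s\ln(\lambda/s^2)$ when $1\ll s\ll\sqrt\lambda$, and to $\sqrt{\lambda\ln(s^2/\lambda)}$ when $s\gg\sqrt\lambda$ and $\ln s\ll\lambda$. For fixed $s$, the number lies between $\lambda^{s-o(1)}$ and $O(\lambda^{s+1})$. Thus $\epsilon^{-o(1)}$ disclosed scenarios suffice in these ranges, but no bound polynomial in $\lambda$ and the dimension holds for all convex programs.**

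***Index Terms*—scenario optimization, randomized methods, censored observations, sample complexity.**

## I. Introduction

In the scenario approach, a design is obtained from data by solving

$$\min_{x\in\mathcal X}\ c(x)\qquad\text{subject to:}\quad x\in\bigcap_{i=1,\dots,N}\mathcal X_{\delta_i}.\tag{1}$$

The cost $c$, the domain $\mathcal X\subseteq\mathbb R^d$ and the sets $\mathcal X_\delta\subseteq\mathcal X$ are convex. The scenarios $\delta_i$ are drawn independently from an unknown probability $\mathbb P$.

*Definition 1 (risk):* A design $x$ has risk $V(x)=\mathbb P\{\delta:x\notin\mathcal X_\delta\}$. ⋆

A sample size of order $(d+\ln(1/\beta))/\epsilon$ makes the risk of the solution at most $\epsilon$ with confidence $1-\beta$ [2]. The dimension $d$ can be replaced by the *complexity* $s$, the number of scenarios needed to reproduce the solution [3], [5], and the sharp form of this guarantee is now known [6]. Garatti, Carè and Campi [4] used the complexity to decide when to stop collecting data. Their motivation was that scenarios come from costly experiments, such as crash tests. They also showed that their sample sizes, which are proportional to $1/\epsilon$, are close to a lower limit.

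In this theory every scenario is observed in full, and all scenarios have the same price. Tests of a physical design often depart from this picture in two ways:

(i) a successful test reveals little, whereas the conditions behind a failure are reconstructed in detail;

(ii) the expense lies mainly in the failures, which destroy a specimen or interrupt a service.

This suggests the following model.

*Definition 2 (pass/fail experiment):* The user selects $x$, and a new independent scenario $\delta$ is drawn. If $x\in\mathcal X_\delta$, the user learns only that the test was passed. Otherwise a *failure* occurs and $\delta$ is disclosed. ⋆

A point outside $\mathcal X$ always fails. Ordinary sampling is therefore included in the model, at the price of one failure per scenario. The question is how far below $s/\epsilon$ the number of failures can be brought.

### A. The contribution of this paper

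Throughout, $\lambda=\ln(1/\epsilon)$ and

$$\Psi(s,\lambda)=\begin{cases}s\,\big(2+\ln(\lambda/s^2)\big),& s^2\le\lambda,\\[2pt] \sqrt{\lambda\,\big(4+\ln(s^2/\lambda)\big)},& s^2>\lambda.\end{cases}\tag{2}$$

Consider solvable programs of complexity at most $s\le1/\epsilon$, a fixed $\beta\le1/2$ and small $\epsilon$. We show that the optimal worst-case expected number of failures is $\exp(\Theta(\Psi))$. The constant in the exponent tends to one when $1\ll s\ll\sqrt\lambda$, and also when $s\gg\sqrt\lambda$ and $\ln s\ll\lambda$.

The upper bound comes from a scheme that solves a scenario program exactly while most of its constraints stay unseen. The lower bound covers every scheme, whatever designs it tests and however much computation it uses. It holds already for linear uncertain constraints over a fixed convex domain in $\mathbb R^{2s}$.

Several lines of work are close to ours. The validation-based schemes [7], [8] reduce computation, but they optimize over fully observed samples. The probabilistic gradient and ellipsoid methods [9]–[11] do update only at failures. However, their guarantee of finding a design depends on the radius, or the volume, of the robustly feasible set, which can be arbitrarily small. Our lower bound shows that this dependence cannot be traded for a polynomial dependence on $d$ and $\ln(1/\epsilon)$.

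In learning theory, logarithmically many random counterexamples suffice for a finite class under a known distribution [12]. For VC classes under an unknown distribution, a number polylogarithmic in $1/\epsilon$ suffices if one may test hypotheses built from majority votes [13]. A vote among designs is not a design, so that method is unavailable here.

Our proofs borrow several ideas. Adding all violated constraints of a sample, so as to gain an element of a basis, is due to Clarkson [14]. The way these gains accumulate across nested subproblems follows the hidden-dimension idea of [15]. We also use a version of the sample-splitting argument for stable compression [16]. Hiding a solution in nested regions is classical in oracle complexity [17]. The new elements are the exact simulation from censored experiments and the hierarchy of mutually masking constraints that yields the matching lower bound.

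### B. Structure of the paper

Section II presents the basic scheme. Section III selects its parameters and removes the need to know the complexity. Section IV states the lower bound and the resulting rates, and Section V constructs the program behind the lower bound. Section VI concludes. All proofs are in the Appendix.

## II. The failure-driven scheme

### A. Some preliminary facts

We say that $x$ *satisfies* $\delta$ if $x\in\mathcal X_\delta$. Repeated scenarios count as different elements of a list, and all quantities are assumed to be measurable.

*Assumption 1 (existence and uniqueness):* With probability one, problem (1) has a solution for every finite sample $S$, including the empty one. A fixed sequence of convex tie-break functions makes it unique. We denote it by $x(S)$. ⋆

It follows that

$$A\subseteq S\ \text{ and }\ x(A)\text{ satisfies all of }S\quad\Longrightarrow\quad x(S)=x(A).\tag{3}$$

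*Definition 3 (complexity):* A sublist $A\subseteq S$ is a *support list* of $S$ if $x(A)=x(S)$. It is *irreducible* if none of its proper sublists is a support list. For an integer $s\ge1$, a problem has *complexity at most $s$* if, with probability one, every finite sample has a support list with at most $s$ elements. ⋆

One can always take $s=d$ [1]. By (3), any list lying between a support list and $S$ is again a support list. Hence an irreducible support list is found by trying to drop each scenario once. It has at most $s$ elements, because it has no shorter support list of its own.

A *scheme* knows $\mathcal X$, $c$, the tie-break rule and the family $\{\mathcal X_\delta\}$, but not $\mathbb P$. It chooses its experiments adaptively, possibly at random, and halts with probability one, returning $x^*$. We write $T$ for the number of experiments and $F$ for the number of failures.

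*Definition 4 (reliability):* A scheme is *$(\epsilon,\beta)$-reliable* for $\mathbb P$ if $\Pr\{V(x^*)>\epsilon\}\le\beta$ and, with probability one, $c(x^*)\le\inf\{c(x):V(x)=0\}$. ⋆

The second condition, which the solution of (1) enjoys, rules out obtaining a low risk through an overly cautious design.

### B. Scenario optimization from failures

Imagine a large sample divided into $L$ blocks of growing size, which we call *levels*. A candidate design is checked against one level after another. At the first level that contains violated scenarios, these are added to the program and the design is recomputed. Poor designs are stopped by small levels, so only designs that rarely fail reach the large ones.

An unseen scenario cannot be stored and checked again, so each check must use new experiments. To keep the checks of one level consistent, we discard any failure that an earlier check of that level would already have exposed.

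*Algorithm 1 (failure-driven scenario optimization):*

input = an integer cap $j\ge1$ and reals $0=N_0<N_1<\dots<N_L$ with $N_L\ge1$.

0. Let the scenario list $C$ and the sets of designs $\mathcal T_1,\dots,\mathcal T_L$ be empty.
1. Compute $x:=x(C)$ and an irreducible support list $A$ of $C$. IF $|A|>j$ THEN halt and report "cap exceeded".
2. FOR $\ell=1,\dots,L$:
   - 2.1. Test $x$ in a Poisson number of experiments with mean $N_\ell-N_{\ell-1}$.
   - 2.2. Let $W$ list the scenarios just disclosed that are satisfied by every design in $\mathcal T_\ell$. Then add $x$ to $\mathcal T_\ell$.
   - 2.3. IF $W$ is not empty THEN append $W$ to $C$ and GOTO step 1.
3. RETURN $x^*:=x$. ⋆

Failures discarded in step 2.2 are counted in $F$.

*Theorem 1:* Let Assumption 1 hold, let the complexity be at most $s$, and put $m=\min\{j,s\}$. Algorithm 1 halts with probability one and has the following properties.

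(a) If $j\ge s$, it returns a design distributed as the solution of (1) with $N$ an independent Poisson variable of mean $N_L$.

(b) For any $j$, it returns a design of risk above $\epsilon$ with probability at most $2^je^{-\epsilon N_L/2}$.

(c) The numbers of failures and experiments satisfy

$$\mathbb E[F]\le2(m\ln N_L+2)\sum_{\ell=1}^L\binom{L-\ell+m}{m-1}\frac{N_\ell}{\max\{N_{\ell-1},1\}},\tag{4}$$

$$\mathbb E[T]\le\sum_{\ell=1}^L(m+1)^{L-\ell+1}N_\ell.\tag{5}$$

⋆

The proof is in Appendix A.

*Remark 1:* By (a), any probability bound for (1) that holds at each sample size, such as those in [2] and [6], transfers to Algorithm 1 by averaging over $N$. Moreover, the proof uses only (3), feasibility of the solutions and the bound on the complexity. Theorem 1 and Theorem 2 below therefore apply to non-convex programs as well. ⋆

## III. Selection of $N_1,\dots,N_L$ and early stopping

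Formula (4) displays a trade-off. More levels make the ratios $N_\ell/N_{\ell-1}$ smaller and the binomial coefficients larger. Since high levels are visited less often, they can afford larger ratios. The next algorithm uses such a schedule. In the spirit of [4], it lets the observed complexity decide when to stop.

*Algorithm 2:*

input = $\epsilon\in(0,1/e]$ and $\beta\in(0,1)$.

FOR $j=1,2,4,8,\dots$:

1. Set
$$N:=\frac{3j+2\ln(1/\beta)}{\epsilon},\qquad z:=1+\min\Big\{\frac j{\sqrt\lambda},\frac{j^2}\lambda\Big\},\qquad L:=\Big\lceil\sqrt{2\ln N/\ln z}\,\Big\rceil.$$
2. Set $N_L:=N$, and $N_{\ell-1}:=N_\ell/\big(2(j+1)z^\ell\big)$ for $\ell=L,\dots,2$.
3. Run Algorithm 1 afresh with cap $j$. IF it returns a design THEN RETURN that design. ⋆

*Theorem 2:* Let Assumption 1 hold and let the complexity be at most $s$. Algorithm 2 is $(\epsilon,\beta)$-reliable. With $\Lambda=\ln\big((6s+2\ln(1/\beta))/\epsilon\big)$, it satisfies

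$$\mathbb E[F]\le1100\,s^4\Lambda\,\exp\Big[\sqrt{\Lambda/\lambda}\,\big(\Psi(s,\lambda)+3\min\{s,\sqrt\lambda\}\big)\Big],\tag{6}$$

$$\mathbb E[T]\le\frac{64\,s\,\big(s+\ln(1/\beta)\big)}{\epsilon}.\tag{7}$$

⋆

The proof is in Appendix B.

*Remark 2:* The saving concerns disclosed scenarios, so it does not conflict with the lower limit in [4]. The number of experiments grows by a factor $O(s)$, and the scheme is meant for situations where passed tests are cheap. The constants are not optimized, and (6) falls below $s/\epsilon$ only for small $\epsilon$. ⋆

## IV. A limit valid for every scheme

Algorithm 1 tests only solutions of scenario programs. One might hope to do much better by testing centers, averages or other well-chosen points. The next theorem shows that the binomial growth in (4) belongs to the problem itself. Put

$$D_\ell=\binom{\ell+s}{s}.$$

*Theorem 3:* Let $s,L\ge1$ be integers such that

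$$\frac1\epsilon>D_L^2\prod_{\ell=1}^{L-1}(2sD_\ell).\tag{8}$$

There are a compact convex set $\mathcal X\subset\mathbb R^{2s}$, a linear cost and a family of probabilities on linear constraints over $\mathcal X$ with the following properties.

(a) Each member of the family satisfies Assumption 1 and has complexity at most $s$. Its set of zero-risk designs has non-empty interior.

(b) If a scheme achieves $\Pr\{V(x^*)\le\epsilon\}\ge1/2$ for every member, then for some member
$$\mathbb E[F]\ge(D_L-1)/8.$$

⋆

The family is constructed in Section V, and the proof is in Appendix C. Part (b) places no restriction on the cost of $x^*$ or on the number of experiments.

To compare the two bounds, define $F^\star(s,\epsilon,\beta)$ as the infimum of the numbers $f$ with this property: for every convex program, in any dimension, there is a scheme that is $(\epsilon,\beta)$-reliable and has $\mathbb E[F]\le f$ for all $\mathbb P$ satisfying Assumption 1 with complexity at most $s$.

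*Theorem 4:* Fix $\beta\in(0,1/2]$.

(a) There are constants $c_1,c_2>0$ such that, for all sufficiently small $\epsilon$ and all $1\le s\le1/\epsilon$,
$$c_1\Psi(s,\lambda)\le\ln F^\star\le c_2\Psi(s,\lambda).$$

(b) If $s\to\infty$ and $s^2/\lambda\to0$, then
$$\ln F^\star=(1+o(1))\,s\ln(\lambda/s^2).$$

(c) If $\epsilon\to0$, $s^2/\lambda\to\infty$ and $(\ln s)/\lambda\to0$, then
$$\ln F^\star=(1+o(1))\sqrt{\lambda\ln(s^2/\lambda)}.$$

(d) If $s$ is fixed and $\epsilon\to0$, then $\lambda^{s-o(1)}\le F^\star\le O(\lambda^{s+1})$.

Algorithm 2 attains all the upper bounds without knowing $s$. ⋆

The proof is in Appendix D.

*Remark 3:* The lower bounds hold in dimension $d=2s$. By (d), no polynomial in $d$ and $\ln(1/\epsilon)$ bounds the number of failures for all convex programs. The cause is the censoring. If passed tests disclosed their scenarios too, re-solving after each experiment would give mean risk at most $s/(n+1)$ after $n$ experiments, by the exchangeability argument of [1]. Only $s(1+\ln N)$ failures would then be expected in $N$ experiments. ⋆

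## V. A program that hides its constraints

The program has one constraint for each state that appears in the analysis of Algorithm 1. A constraint can be violated only very close to a secret location carried by its parent. Even there, it is masked by more probable constraints until these have been satisfied.

### A. The tree and the probabilities

A *word* is a non-increasing sequence of at most $s$ letters from $\{1,\dots,L\}$. There are $D_L$ words, including the empty one. Order them lexicographically, with a prefix preceding its extensions, and number them $0,1,\dots,M$, where $M=D_L-1$.

For $t\ge1$, let $k(t)$ be the length of word $t$, let $\ell(t)$ be its last letter, and let $p(t)$ be its *parent*, obtained by deleting that letter. We shall use the following property of the order.

**(O)** The words strictly between $p(t)$ and $t$ are the proper extensions of $p(t)$ by letters smaller than $\ell(t)$. In particular, $t-p(t)\le D_{\ell(t)-1}$.

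Set

$$\mu_1=D_L^{-2},\qquad\mu_\ell=\frac{\mu_{\ell-1}}{2sD_{\ell-1}}\quad(\ell=2,\dots,L).\tag{9}$$

Condition (8) says that $\mu_L>\epsilon$. Constraint $t$, defined below, has probability $\mu_{\ell(t)}$. These probabilities sum to at most $M\mu_1<1$. The remaining mass goes to a void scenario, labeled $0$, for which $\mathcal X_\delta=\mathcal X$.

### B. The constraints

The variable is $x=(a_1,b_1,\dots,a_s,b_s)$, and

$$\mathcal X=\{x:\ 0\le a_k\le1,\ \ a_k^2\le b_k\le1,\ \ k=1,\dots,s\}.$$

The cost is $a_1$, and ties are broken lexicographically.

The family is indexed by $U=(U_1,\dots,U_M)\in[0,1]^M$. Given positive numbers $\rho_t,g_t,h_t$, define

$$\phi_t=\sum_{u\le t,\ k(u)=k(t)}\rho_uU_u,\qquad Q_t(x)=b_{k(t)}-2\phi_ta_{k(t)}+\phi_t^2,\qquad Q_0\equiv0.$$

Constraint $t$ is the set of $x\in\mathcal X$ that satisfy the linear inequality

$$Q_t(x)\le h_t+\frac2{g_t}\,Q_{p(t)}(x).\tag{10}$$

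It depends on $U$ only through $U_1,\dots,U_t$.

Put $n_0=\lceil M/\mu_L\rceil$ and $\eta=2^{-n_0-5}/M$. The parameters do not depend on $U$ and obey the following conditions.

- **(P1)** $\rho_t\le1/(2M)$, and $\rho_t\le\sqrt{h_u}/(2M)$ for all $u<t$ with $k(u)=k(t)$.
- **(P2)** If $p(t)\ne0$, then $g_t\le\eta^2\rho_{p(t)}^2$, and $2g_t\le g_uh_u$ for all $u<t$ with $p(u)=p(t)$. If $p(t)=0$, then $g_t=1$.
- **(P3)** $2h_t\le\eta^2\rho_t^2$, and $4h_t\le g_uh_u$ for all $u$ with $p(u)=t$.

Such numbers exist. Treat the lengths in the order $s,s-1,\dots,1$, and the words of each length in increasing order. For word $t$, choose first $\rho_t$, then $g_u$ for its children $u$ in increasing order, and finally $h_t$. Each choice is subject to finitely many positive upper bounds that are already determined.

By (P1), $\phi_t\in[0,1/2]$. Hence, on $\mathcal X$,

$$(a_{k(t)}-\phi_t)^2\le Q_t(x)\le2,\tag{11}$$

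with equality on the left when $b_{k(t)}=a_{k(t)}^2$.

### C. The masking property

Say that $x$ is *near* $t\ge1$ if $x\in\mathcal X$ and $Q_t(x)\le\eta^2\rho_t^2$. Say that $x$ is *$\tau$-blind* if it is near no $t>\tau$. A scheme that has seen no constraint beyond number $\tau$ is unlikely to find a point that is not $\tau$-blind. The next lemma says that testing a blind point advances $\tau$, on average, by at most two per failure.

*Lemma 1:* Let $0\le\tau<M$ and let $x$ be $\tau$-blind. Then $V(x)\ge\mu_L$, and

$$\sum_{t>\tau:\ x\text{ violates }t}\mu_{\ell(t)}\,(t-\tau)\le2V(x).\tag{12}$$

⋆

The proof is in Appendix C.

## VI. Conclusions

The guarantees of scenario optimization can be obtained by observing failures alone. When the complexity is $\epsilon^{-o(1)}$, the expected number of disclosed scenarios is also $\epsilon^{-o(1)}$. Its optimal worst-case growth is described by $\Psi$, which changes form at $s\approx\sqrt{\ln(1/\epsilon)}$.

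Some questions remain. For fixed $s$, we locate the exponent of $\ln(1/\epsilon)$ only between $s$ and $s+1$. We do not find the leading constant when $s^2$ is comparable to $\ln(1/\epsilon)$. Finally, the hard program has a curved domain and a very small feasible set. The second feature is unavoidable in view of [10], [11], but we do not know whether the first one is.

## Appendix

### A. Proof of Theorem 1

A *round* is an execution of step 1 that proceeds to step 2, together with the tests that follow. In round $t$, denote the list, the design and the support list by $C_t$, $x_t$ and $A_t$. Let $\ell_t$ be the last level tested and $W_t$ the list appended to $C_t$, if any.

*Step 1: an equivalent description.* Let $\Pi_1,\dots,\Pi_L$ be independent Poisson samples with intensities $(N_\ell-N_{\ell-1})\mathbb P$, and let $\Pi$ be their union. At any moment, let $E_\ell$ be the set of scenarios violated by some design in $\mathcal T_\ell$.

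When $x$ is tested at level $\ell$, put $G=\{\delta:x\notin\mathcal X_\delta\}\setminus E_\ell$. Given the past, the list $W$ of step 2.2 is a Poisson sample with intensity $(N_\ell-N_{\ell-1})\mathbb P$ restricted to $G$.

Consider the variant that takes for $W$ the elements of $\Pi_\ell$ lying in $G$. We claim that, given its past, the restrictions of the $\Pi_\ell$ to the complements of the $E_\ell$ are independent Poisson samples with the original intensities. This is true initially. It is preserved by each test, because $G$ is determined by the past and the restrictions of a Poisson sample to disjoint sets are independent.

Thus $W$ has the same conditional law in both versions. The sequences of lists, designs and tested levels therefore have the same law, and we may work with the variant. In particular $C_t\subseteq\Pi$, so that with probability one all solutions exist and $|A_t|\le m$ in every round.

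In the variant, every element of $\Pi_\ell$ lying in $E_\ell$ is already in $C$, and so is satisfied by the current design. Hence $W$ consists of *all* the elements of $\Pi_\ell$ that this design violates. It follows that $x_t$ satisfies $\Pi_1,\dots,\Pi_{\ell_t-1}$. A returned design satisfies all of $\Pi$, and equals $x(\Pi)$ by (3).

*Step 2: counting the rounds.* Let round $u$ be followed by another round. Call $t\le u$ *alive* if $\ell_{t'}\le\ell_t$ for all $t<t'\le u$. Let $\sigma_u$ list the levels of the alive rounds in chronological order. This sequence is non-increasing and ends with $\ell_u$.

Starting from the empty sequence $\sigma_0$, one obtains $\sigma_u$ from $\sigma_{u-1}$ by deleting the entries smaller than $\ell_u$ and appending $\ell_u$. The sequences thus increase strictly in lexicographic order, and are all distinct.

We show that $\sigma_u$ has at most $m$ entries. Let $t$ be alive. For $t<t'\le u$, the design $x_t$ belongs to $\mathcal T_{\ell_{t'}}$, so it satisfies $W_{t'}$ by step 2.2. By (3),

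$$x(C_{u+1}\setminus W_t)=x_t.$$

If $A_{u+1}$ were disjoint from $W_t$, the left-hand side would also equal $x_{u+1}$. This is impossible, since $x_{u+1}$ satisfies $W_t$ and $x_t$ does not. Thus $A_{u+1}$ meets each of the disjoint lists $W_t$ with $t$ alive, and there are at most $m$ of them.

The algorithm therefore halts. If $j\ge s$ the cap is never exceeded, and Step 1 gives (a). Counting non-increasing sequences, and adding one for the last round, we also obtain

$$\#\{t:\ell_t=\ell\}\le\binom{L-\ell+m}{m-1}+1,\qquad\#\{t:\ell_t\ge\ell\}\le\binom{L-\ell+1+m}{m}.\tag{13}$$

The second bound is at most $(m+1)^{L-\ell+1}$. Each test at level $\ell$ uses on average at most $N_\ell$ experiments, which proves (5).

*Step 3: counting the failures.* Given the past, a test of $x$ at level $\ell$ yields on average $(N_\ell-N_{\ell-1})V(x)$ failures. Hence

$$\mathbb E[F]=\mathbb E\sum_tN_{\ell_t}V(x_t).\tag{14}$$

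The right-hand side can be evaluated in the variant. Let $Y_\ell$ be the largest value of $V(x(A))$ over the sublists $A\subseteq\Pi$ such that $|A|\le m$ and $x(A)$ satisfies $\Pi_1,\dots,\Pi_{\ell-1}$. Set $Y_\ell=0$ if there is no such sublist. By Step 1, $V(x_t)\le Y_{\ell_t}$.

We use the multivariate Mecke formula [18, Ch. 4]. It states that the expected sum of a non-negative function over ordered $k$-tuples of distinct points of a Poisson sample is obtained by integrating the tuple against the intensity, with the remaining points forming an independent copy of the sample. A fixed design of risk above $v$ satisfies such a copy of $\Pi_1,\dots,\Pi_{\ell-1}$ with probability at most $e^{-N_{\ell-1}v}$. Thus

$$\Pr\{Y_\ell>v\}\le\sum_{k=0}^m\frac{N_L^k}{k!}\,e^{-N_{\ell-1}v}\le eN_L^m\,e^{-N_{\ell-1}v}.$$

Integrating the minimum of this bound and $1$, and using $Y_\ell\le1$, gives

$$\mathbb E[Y_\ell]\le\frac{m\ln N_L+2}{\max\{N_{\ell-1},1\}}.$$

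Together with (13) and (14), this proves (4).

*Step 4: the risk.* Let $B$ be the event that $\Pi$ has a support list with at most $j$ elements and $V(x(\Pi))>\epsilon$. It contains the event in (b). Split $\Pi$ by fair coin tosses into $\Pi'$ and $\Pi''$, which are independent Poisson samples with intensity $N_L\mathbb P/2$.

Given any $\Pi$ in $B$, a chosen support list of at most $j$ elements falls in $\Pi'$ with probability at least $2^{-j}$. In that case $x(\Pi')=x(\Pi)$. Therefore

$$2^{-j}\Pr(B)\le\Pr\{V(x(\Pi'))>\epsilon\text{ and }x(\Pi')\text{ satisfies }\Pi''\}\le e^{-\epsilon N_L/2}.$$

This proves (b). ■

### B. Proof of Theorem 2

By Theorem 1(a), only caps $j<2s$ are used. By Theorem 1(b),

$$\Pr\{V(x^*)>\epsilon\}\le\beta\sum_{j\ge1}(2e^{-3/2})^j<\beta.$$

A fixed design of zero risk satisfies all drawn scenarios with probability one, so its cost is at least $c(x^*)$. Applying this along a minimizing sequence completes the proof of reliability.

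Consider the run with cap $j$. Since $N_{\ell-1}\le N_\ell/(2(j+1))$, the right-hand side of (5) is at most $2(j+1)N\le4jN$. Summing over the powers of two below $2s$ gives (7).

Next, $\prod_{\ell=1}^Lz^\ell\ge z^{L^2/2}\ge N$, so that $N_1\le2(j+1)z$. The ratio in (4) is therefore at most $2(j+1)z^\ell$ for every $\ell$. Substituting $n=L-\ell+1$,

$$\sum_{\ell=1}^L\binom{L-\ell+m}{m-1}z^\ell\le z^{L+1}\sum_{n\ge0}\binom{n+m-1}{m-1}z^{-n}=z^{L+1}\Big(\frac z{z-1}\Big)^m.$$

We have $\ln N\le\Lambda$, and hence $z^{L+1}\le z^2\exp\sqrt{2\Lambda\ln z}$. Also $z\le j+1\le2j$ and $m\ln N+2\le2j\Lambda$. The expected number of failures in this run is thus at most

$$64j^4\Lambda\,e^{\alpha_1+\alpha_2},\qquad\alpha_1=\sqrt{2\Lambda\ln z},\qquad\alpha_2=m\ln\Big(1+\frac1{z-1}\Big).$$

Put $u=m/\sqrt\lambda$. Since $m\le j$, we have $z-1\ge\min\{u,u^2\}$. If $u>1$, this gives $\alpha_2\le\sqrt\lambda$. If $u\le1$, it gives

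$$\alpha_2\le\sqrt\lambda\,u\ln(1+u^{-2})\le2\sqrt\lambda\,u(1-\ln u),$$

and the last expression increases on $(0,1]$. There are two cases.

- If $s^2\le\lambda$, then $u\le s/\sqrt\lambda\le1$, and so $\alpha_2\le\Psi$. Moreover $\ln z\le4s^2/\lambda$, and so $\alpha_1\le3s\sqrt{\Lambda/\lambda}$.
- If $s^2>\lambda$, then $\alpha_2\le2\sqrt\lambda$. Moreover $z\le3s/\sqrt\lambda$, and so $\alpha_1\le\sqrt{\Lambda/\lambda}\,\Psi$.

Since $\Lambda\ge\lambda$, in both cases $\alpha_1+\alpha_2$ is at most the exponent in (6). Finally, the sum of $64j^4$ over the powers of two below $2s$ is less than $1100s^4$. ■

### C. Proofs of Lemma 1 and Theorem 3

*Proof of Lemma 1.* If $x\notin\mathcal X$, then $V(x)=1$ and the sum in (12) is at most $M^2\mu_1\le1$. Let therefore $x\in\mathcal X$.

We first establish a propagation property. Let $u_1,\dots,u_n$ be non-empty words, each the parent of the next. Suppose that $x$ satisfies these $n$ constraints and that

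$$2Q_{p(u_1)}(x)\le g_{u_1}h_{u_1}.\tag{15}$$

Then (10) gives $Q_{u_1}(x)\le2h_{u_1}$. By (P3), inequality (15) then holds for $u_2$, and so on. In the end $Q_{u_n}(x)\le2h_{u_n}$, so that $x$ is near $u_n$ by (P3).

Apply this to the non-empty prefixes of word $M$, for which (15) holds because $Q_0\equiv0$. Since $x$ is not near $M$, it violates one of them. Hence $V(x)\ge\mu_L$. Let $\ell_0$ be the smallest last letter among the violated constraints, so that $V(x)\ge\mu_{\ell_0}$.

Now let $x$ violate some $t\ge\tau+2$. By (10) and (11), $Q_{p(t)}(x)<g_t$. If $p(t)\ne0$, then (P2) shows that $x$ is near $p(t)$. In either case $p(t)\le\tau$. Property (O) has three consequences.

1. We have $t-\tau\le D_{\ell(t)-1}$.
2. The word $p(t)$ is a prefix of word $\tau$, possibly the whole word, and has length at most $s-1$. Hence there are at most $s$ such words $t$ with a given last letter.
3. The word $t-1$ is a proper extension of $p(t)$ by letters smaller than $\ell(t)$.

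In view of the third fact, let $u_1,\dots,u_n=t-1$ be the successive extensions leading from $p(t)$ to $t-1$. Inequality (15) holds, by (P2) if $p(t)\neq0$ and trivially otherwise. Since $t-1>\tau$, the point $x$ is not near $t-1$, and so it violates some $u_i$. Therefore $\ell(t)>\ell_0$.

By (9), the terms of (12) with $t\ge\tau+2$ sum to at most

$$\sum_{\ell>\ell_0}sD_{\ell-1}\mu_\ell=\frac12\sum_{\ell>\ell_0}\mu_{\ell-1}\le\mu_{\ell_0}\le V(x).$$

The term with $t=\tau+1$, if present, is at most $V(x)$. ■

*Proof of Theorem 3(a).* Define $x^\circ\in\mathcal X$ by $a_k^\circ=\sum_{k(u)=k}\rho_uU_u$ and $b_k^\circ=(a_k^\circ)^2$. By (P1),

$$0\le a^\circ_{k(t)}-\phi_t\le\sqrt{h_t}/2.\tag{16}$$

Thus $x^\circ$ satisfies every inequality (10) strictly. So do all nearby points of $\mathcal X$, and these form a set with non-empty interior.

Given a list $S$ of constraints, define a point recursively for $k=1,\dots,s$. For $t\in S$ with $k(t)=k$, let $r_t\ge h_t$ be the right-hand side of (10), which involves only the pair $(a_{k-1},b_{k-1})$ already fixed, or no variable if $k=1$. Let $a_k$ be the maximum of $0$ and the numbers $\phi_t-\sqrt{r_t}$, and let $b_k=a_k^2$.

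By (16), $\phi_t-\sqrt{r_t}\le a_k\le a_k^\circ\le\phi_t+\sqrt{r_t}$ for all these $t$, so the point is feasible. By (11), a feasible point with the same first $k-1$ pairs cannot have a smaller $a_k$. With the same $a_k$, it cannot have a smaller $b_k$. The point is therefore $x(S)$. Keeping, for each $k$ with $a_k>0$, one constraint that attains the maximum gives a support list with at most $s$ elements.

*Proof of Theorem 3(b).* Draw $U$ uniformly from $[0,1]^M$. It suffices to prove the bound on average over $U$. We allow the scheme to know all the parameters except $U$, and to see the label $t$ of each disclosed constraint. The labels drawn in the successive experiments, the scheme's random seed and $U$ are independent.

Let $\tau_n$ be the largest label disclosed in the first $n$ experiments, or $0$ if there is none. Let $y_n$ be the point that the scheme proposes after $n$ experiments, either for the next test or as its output. Let $B$ be the event that, for some $n\le n_0$, the point $y_n$ exists and is not $\tau_n$-blind.

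*Step 1: guessing is unlikely.* Fix $t$, and condition on the seed, on all drawn labels and on $U_1,\dots,U_{t-1}$. While $\tau_n<t$, everything the scheme has seen is determined by its string of pass/fail outcomes. Hence all points $y_n$ with $n\le n_0$ and $\tau_n<t$ belong to a set of at most $2^{n_0+1}$ points that is fixed by the conditioning.

By (11), a fixed point is near $t$ only if $|a_{k(t)}-\phi_t|\le\eta\rho_t$. Since $U_t$ is still uniform, this has probability at most $2\eta$. Summing over the points and over $t$,

$$\Pr(B)\le M\,2^{n_0+1}\,2\eta=1/8.$$

*Step 2: progress is slow.* Let $\nu$ be the first $n\ge0$ at which one of the following occurs: the scheme halts, $\tau_n=M$, $y_n$ is not $\tau_n$-blind, or $n=n_0$.

Condition on $U$, the seed and the first $n$ labels, which determine whether $n<\nu$. If $n<\nu$, the next experiment fails with probability $V(y_n)$. By Lemma 1, this probability is at least $\mu_L$, and the conditional mean of $\tau_{n+1}-\tau_n$ is at most $2V(y_n)$. Summing over $n$,

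$$\mu_L\,\mathbb E[\nu]\le\mathbb E[F],\qquad\mathbb E[\tau_\nu]\le2\,\mathbb E[F].\tag{17}$$

*Step 3: conclusion.* Suppose that $B$ does not occur, $\nu<n_0$ and $\tau_\nu<M$. Then the scheme halts at time $\nu$ with a $\tau_\nu$-blind output, whose risk is at least $\mu_L>\epsilon$. Therefore, by (17) and Markov's inequality,

$$\frac12\le\Pr(B)+\Pr\{\nu=n_0\}+\Pr\{\tau_\nu=M\}\le\frac18+\frac{\mathbb E[F]}{\mu_Ln_0}+\frac{2\,\mathbb E[F]}M\le\frac18+\frac{3\,\mathbb E[F]}M.$$

Hence $\mathbb E[F]\ge M/8$. ■

### D. Proof of Theorem 4

*Upper bounds.* We take logarithms in (6). For $s\le1/\epsilon$ and small $\epsilon$ we have $\Lambda\le3\lambda$, and $\Lambda/\lambda\to1$ when $\ln s=o(\lambda)$. The function $\Psi$ is non-decreasing in $s$, so $\Psi\ge2+\ln\lambda\to\infty$. The term $\min\{s,\sqrt\lambda\}$ is at most $\Psi/2$, and it is $o(\Psi)$ if $s^2/\lambda$ tends to $0$ or to $\infty$.

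It remains to bound $\ln(s^4\lambda)$. If $s^2\le\lambda$, write it as $6\ln s+\ln(\lambda/s^2)$. This is $O(\Psi)$, and it is $o(\Psi)$ when $s\to\infty$. If $s^2>\lambda$, write it as $2\ln(s^2/\lambda)+3\ln\lambda$. Here $\ln\lambda=o(\Psi)$ and

$$\ln(s^2/\lambda)\le\Psi\sqrt{2(\ln s)/\lambda}.$$

The upper bounds in (a)–(c) follow. For fixed $s$ we have $\sqrt{\Lambda/\lambda}=1+O(1/\lambda)$ and $\Psi=s\ln\lambda+O(1)$, which gives the upper bound in (d).

*Lower bounds.* Let $H$ be the logarithm of the right-hand side of (8). By Theorem 3,

$$H<\lambda\quad\Longrightarrow\quad F^\star\ge D_L/16.$$

Since $2s\le D_L^2$, we have $H\le3L\ln D_L$. We also use $(n/k)^k\le\binom nk\le(en/k)^k$. Let $\epsilon\to0$ and consider four cases.

CASE 1] Suppose that $y:=\lambda/s^2\to\infty$. Take $L=\lfloor sy/(4\ln y)\rfloor$. For large $y$,

$$\Big(\frac y{4\ln y}\Big)^s\le D_L\le y^s.$$

Hence $H\le3\lambda/4$ and $\ln F^\star\ge(1-o(1))\,s\ln y$. This proves the lower bounds in (b) and (d).

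CASE 2] Suppose that $y:=s^2/\lambda\to\infty$ and $\ln s=o(\lambda)$. Fix $\theta\in(0,1)$ and take $L=\lfloor2\theta\sqrt{\lambda/\ln y}\rfloor$. Then $L\to\infty$ and $\ln(s/L)\sim\frac12\ln y$. For $\ell\le L\le s$,

$$\ln D_\ell\le\ell\ln(2es/\ell)\le\ell\ln(s/L)+3L,\qquad\ln(2s)\le\ln(s/L)+L.$$

Consequently,

$$H\le\Big(\frac{L^2}2+3L\Big)\ln(s/L)+O(L^2)=(\theta^2+o(1))\lambda,$$

which is eventually less than $\lambda$. On the other hand, $\ln D_L\ge L\ln(s/L)=(\theta+o(1))\sqrt{\lambda\ln y}$. Letting $\theta\uparrow1$ proves the lower bound in (c).

CASE 3] Suppose that $s^2/\lambda$ has a finite positive limit, so that $\Psi=O(\sqrt\lambda)$. Since $F^\star$ is non-decreasing in $s$, we may replace $s$ by $s'=\lfloor\kappa\sqrt\lambda\rfloor$ for a small constant $\kappa>0$. Take $L=s'$. Then $2^L\le D_L\le4^L$, so that $H<\lambda$ for $\kappa$ small enough. Hence $\ln F^\star\ge(\kappa\ln2-o(1))\sqrt\lambda$.

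CASE 4] Suppose that $(\ln s)/\lambda\to\alpha\in(0,1]$, so that $\Psi=O(\lambda)$. Replace $s$ by $s'=\min\{s,\lfloor e^{\lambda/4}\rfloor\}$ and take $L=1$. Then $H=2\ln(s'+1)<\lambda$ eventually, and $\ln F^\star\ge(\min\{\alpha,1/4\}-o(1))\lambda$.

Every sequence with $\epsilon\to0$ and $1\le s\le1/\epsilon$ has a subsequence that falls under one of these cases. Hence $\ln F^\star/\Psi$ has a positive lower limit along every such sequence, which proves the lower bound in (a). ■
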